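# Social Influence Spectrum Beyond 1 − 1/e on Average over Budgets, in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

The Influence Spectrum (InfSpec) problem asks for an influential seed set at every budget in a range $[k_{lower},k_{upper}]$. The LISA algorithm of Nguyen, Ghosh, Mayo and Dinh guarantees the factor $1-1/e-\epsilon$ at each budget, with a time bound that grows linearly in $k_{upper}$. Recent algorithms reach the same factor for one budget in near-linear time.

We present PRISM, which orders the seeds in expected time $O((m+n)\epsilon^{-2}\log(n/\delta)\log^2(2k_{upper}))$ under the Independent Cascade (IC) and Linear Threshold (LT) models. With probability at least $1-\delta$, every prefix has ratio at least $1-1/e-\epsilon$, and at most $O(\epsilon k_{upper})$ prefixes fall below $1-1/e\approx0.632$. The mean ratio over the budgets $1,\dots,k_{upper}$ is at least $0.667-\epsilon-o(1)$ as $k_{upper}$ grows. The mean on a logarithmic scale is at least $e^{-1/e}-\epsilon-o(1)$ as $k_{upper}/k_{lower}$ grows, where $e^{-1/e}\approx0.692$. Under IC, no polynomial-time algorithm improves the constant $e^{-1/e}$ unless NP = RP.

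Additional Key Words and Phrases: Influence Maximization, Influence Spectrum, Budget-Smoothed Analysis

## 1. INTRODUCTION

Influence Maximization (InfMax) asks for $k$ seeds that activate as many nodes of a network as possible in expectation [Kempe et al. 2003]. A planner seldom knows $k$ in advance, so Nguyen et al. [2017] proposed InfSpec, in which a whole range of budgets must be served. Their main theorem says that LISA is $(1-1/e-\epsilon)$-approximate at all these budgets with probability $1-\delta$. For $\delta=1/n$ and $k_{upper}\le n/2$, its expected time is $O((m+n)k_{upper}\epsilon^{-2}\log n)$.

Under IC, the factor $1-1/e$ is optimal for a single budget [Feige 1998]. A hard instance, however, is tailored to its budget, and one may hope to do better on most of the spectrum. Two obstacles arise.

— The gain comes from the whole trajectory of the greedy algorithm. It does not follow from a $(1-1/e-\epsilon)$ guarantee at each budget.

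— Following that trajectory requires small marginal gains to be estimated while most samples are expensive and already covered.

PRISM overcomes both. Our contributions are as follows.

— **A stronger guarantee (Theorem 4.9).** Under IC and LT, with probability at least $1-\delta$, one nested family of seed sets keeps LISA's factor at every budget. For every $\xi\ge0$, at most $138(\xi+\epsilon)k_{upper}$ budgets have ratio below $1-1/e+\xi$. The mean ratio over $1,\dots,k_{upper}$ is at least $0.667(1-\epsilon)-o(1)$ as $k_{upper}$ grows. The logarithmic mean over the range is at least $(1-\epsilon)e^{-1/e-1/H}$, where $H=\ln((k_{upper}+1)/k_{lower})$.

— **A smaller running time (Theorem 4.11).** The factor $k_{upper}$ in LISA's bound becomes $\log(2k_{upper})\log(2\min\{k_{upper},1/\epsilon\})$. Under LT, the number of edges enters only additively.

— **Optimality under IC (Theorems 5.2 and 5.3).** Unless NP = RP, neither the constant $e^{-1/e}$ nor the linear dependence on $\xi$ can be improved in polynomial time.

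The improvement in ratio concerns most budgets and averages over budgets. At one prescribed large budget, the worst-case factor remains essentially $1-1/e-\epsilon$.

**Related works.** Reverse influence sampling (RIS) is due to Borgs et al. [2014] and was refined by Tang et al. [2014; 2015]. SKIM [Cohen et al. 2014] computes a seed ordering with guarantees relative to given live-edge graphs. Seddighin [2026] and Zhang [2026] independently removed the factor $k$ from the time for one budget. Zhang's bound is $O((m+n)\epsilon^{-3}\log(n/\delta))$. Running either algorithm on a geometric grid of $O(\epsilon^{-1}\log k_{upper})$ budgets solves InfSpec, still with the factor $1-1/e-\epsilon$.

The observation that averaging over budgets helps is due to Rubinstein and Zhao [2022]. For submodular maximization, they proved that greedy is optimal for every budget distribution and beats $1-1/e$ for several natural ones. They also proved that no distribution permits a ratio above $0.9087$, and asked for the optimal constant. We show that for polynomial-time algorithms it is $e^{-1/e}$, assuming NP ≠ RP. Our hard instances are weighted unions of single-budget hard instances, as theirs are.

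Several tools in PRISM are borrowed. Stopping a search at a seed comes from Guo et al. [2020]. Cost-weighted random seeds, the capped-cost stopping statistic, and the integral bound on search cost come from Zhang [2026]. Resampling in phases appears in Seddighin [2026]. Russian roulette is a classical Monte Carlo device, and our logarithmic weights follow Catoni [2012] and Sakhi et al. [2024]. We combine them so that the output follows the entire greedy trajectory at a cost nearly quadratic in $1/\epsilon$.

Section 2 fixes the model, and Section 3 develops the estimator. Section 4 presents and analyzes PRISM. Section 5 proves the hardness results, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1. Problem Definition

Let $\mathcal G=(V,E,w)$ be a directed graph with $n$ nodes and $m$ edges. We use the live-edge form of both models [Kempe et al. 2003], in which nodes choose their live incoming edges independently. Under **IC**, each edge $(u,v)$ is live independently with probability $w(u,v)$. Under **LT**, node $v$ chooses at most one incoming edge, taking $(u,v)$ with probability $w(u,v)$.

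The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. For every integer $j\ge1$, let $OPT^{(j)}=\max_{|S|\le j}\mathbb I(S)$.

*Definition 2.1 (InfSpec).* Given $1\le k_{lower}\le k_{upper}\le n$, find a set $\hat S^{(k)}$ of $k$ nodes for each $k$ in the range. Its *ratio* is $\rho_k=\mathbb I(\hat S^{(k)})/OPT^{(k)}$.

Write $f(S)=\mathbb I(S)/n$ and $p_j=OPT^{(j)}/n$. A *hyperedge* $R$ is the set of nodes that reach a uniformly random root along live edges. Thus $f(S)=\Pr[R\cap S\ne\emptyset]$, and $p_{2j}\le2p_j$.

We work on a real RAM with unit-cost uniform random numbers, floors and logarithms. Fix integers $d_v\ge1$ such that the live incoming edges of $v$ can be drawn in time $O(d_v)$. Put $M=\sum_vd_v$ and $c(R)=\sum_{v\in R}d_v$. Under IC, take $d_v$ to be one plus the in-degree, so $M=m+n$. Under LT, alias tables built in time $O(m+n)$ [Vose 1991] allow $d_v=1$, so $M=n$.

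### 2.2. The Greedy Curve

Define
$$\Psi(x)=\max_{j\ge1}\frac{(p_j-x)_+}{j},\qquad g_0=0,\qquad g_{i+1}=g_i+\Psi(g_i).\tag{1}$$
The function $\Psi$ is nonincreasing. The function $x+\Psi(x)$ is nondecreasing, being a maximum of nondecreasing functions.

By submodularity, some node raises $f(S)$ by at least $\Psi(f(S))$ [Nemhauser et al. 1978]. By induction, exact greedy reaches at least $g_k$ after $k$ steps. In particular $g_k\le p_k$. We call $(g_k)$ the *greedy curve*. It compares each step with all optima at once, whereas the usual analysis uses only $j=k$.

## 3. ESTIMATION OF MARGINAL INFLUENCE FROM INTERRUPTED SEARCHES

Table I: Table of Notations

| Notation | Description |
|---|---|
| $\eta,\ \ell,\ \Lambda$ | $\eta=\epsilon/20$, $\ \ell=\ln(18n^2/\delta)$, $\ \Lambda=\lceil\ell/\eta\rceil$, where $\epsilon,\delta\in(0,1)$ |
| $\kappa,\ b$ | Scale of the current phase (a power of two), and $b=M/\kappa$ |
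| $S^0$ | Seed set when sampling starts in the phase |
| $\pi(x)$ | Survival probability $\max\{\eta,\min\{1,b/x\}\}$ |
| $N,\ \theta$ | Number of samples in the phase, and $\theta=\Lambda/(\eta N)$ |

Algorithm 1 abandons expensive searches at random and gives larger weights to those that survive.

**ALGORITHM 1:** RIS-Roulette

1. Draw a uniform root and a uniform $U\in(0,1)$. Set $x\leftarrow0$ and $R\leftarrow\emptyset$.
2. For each node $v$, in the order of a reverse breadth-first search from the root:
   - Add $v$ to $R$ and set $x\leftarrow x+d_v$.
   - If $x>b$ and either $U>\pi(x)$ or $R\cap S^0\ne\emptyset$, return $Z=1$ and weight $\omega=0$.
   - Otherwise *expand* $v$, that is, draw its live incoming edges.
3. Return $Z=\min\{1,x/b\}$ and $R$. The weight is $\omega=\ln(1+\eta/\pi(x))$ if $R\cap S^0=\emptyset$, and $\omega=0$ otherwise.

In the analysis, $R$ denotes the complete hyperedge that an uninterrupted search would return. We always have $Z=\min\{1,c(R)/b\}$. If $R$ misses $S^0$, the search completes with probability $\pi=\pi(c(R))$.

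A phase draws independent samples $(R_s,Z_s,\omega_s)$ and stops at the first $N$ with
$$\sum_{s\le N}Z_s\ge65\kappa\Lambda/\eta.\tag{2}$$
We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

### 3.1. Number of Samples

LEMMA 3.1. *With probability at least $1-e^{-\ell}$, we have $\kappa\theta\le p_\kappa/16$.*

PROOF. Draw $\kappa$ independent nodes with probabilities $d_v/M$. They meet a given $R$ with probability at least $1-e^{-c(R)/b}\ge Z/2$. Hence $\mathbb EZ\le2p_\kappa$, and $\mathbb Ee^Z\le1+(e-1)\mathbb EZ\le e^{4p_\kappa}$.

By Ville's inequality, $\sum_{s\le N}Z_s\le4Np_\kappa+\ell$ with probability at least $1-e^{-\ell}$. Since $\ell\le\kappa\Lambda/\eta$, Eq. (2) gives $Np_\kappa\ge16\kappa\Lambda/\eta$. □

### 3.2. Accuracy of the Estimates

A *test* is a function $h:2^V\to[0,1]$ that vanishes on sets meeting $S^0$. Define
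$$\hat\mu(h)=\frac1{\eta N}\sum_{s\le N}\omega_sh(R_s),\qquad a(R)=\frac{\pi}{\pi+\eta}.$$

LEMMA 3.2. *For a fixed test $h$ and $y>0$, each of the inequalities*
$$\hat\mu(h)\le\mathbb E[h]+y\eta\theta,\qquad \hat\mu(h)\ge\mathbb E[ah]-y\eta\theta$$
*fails with probability at most $e^{-y\ell}$.*

PROOF. If $R$ misses $S^0$, then $\mathbb E[e^\omega-1\mid R]=\eta$ and $\mathbb E[1-e^{-\omega}\mid R]=\eta a(R)$. Convexity gives $e^{\pm\omega h}\le1+h(e^{\pm\omega}-1)$. Therefore
$$\mathbb Ee^{\omega h}\le e^{\eta\mathbb E[h]},\qquad \mathbb Ee^{-\omega h}\le e^{-\eta\mathbb E[ah]}.$$
Apply Ville's inequality with $z=y\ell$ to the two normalized products over the samples. The resulting error is $y\ell/(\eta N)\le y\eta\theta$. □

## 4. PRISM APPROXIMATION ALGORITHM FOR ALL BUDGETS

Let $\kappa^*$ be the least power of two that is at least $\max\{2,k_{upper}\}$. The *score* of a node is the total weight of the current phase's hyperedges that contain it and miss the current seed set $S$.

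**ALGORITHM 2:** PRISM (Phased Reverse Influence Spectrum Maximization)

Start with an empty list $S$, and halt as soon as $|S|=k_{upper}$. For $\kappa=1,2,4,\dots,\kappa^*$:

1. Draw $\lfloor\eta\kappa\rfloor$ independent *sentinels* with probabilities $d_v/M$. Append those not already in $S$.
2. Set $S^0\leftarrow S$. Draw fresh samples with Algorithm 1 until Eq. (2) holds.
3. While $\kappa=\kappa^*$ or some score is at least $\Lambda$, take a *greedy step*: append a node outside $S$ that maximizes $\lfloor\text{score}\rfloor$.

**Output:** the prefixes $\hat S^{(k)}$ of $S$, for $1\le k\le k_{upper}$.

Let $\gamma(S)$ be the largest score divided by $\eta N$. Before the last phase, greedy steps continue exactly while $\gamma(S)\ge\theta$. Since $\Lambda\ge1/\eta$, the chosen node has normalized score at least $\gamma(S)-\eta\theta$.

### 4.1. Approximation Guarantees

**Roadmap.** Lemma 4.1 collects the probabilistic estimates. Lemmas 4.2–4.4 show that the estimated gains obey a slightly weakened form of Eq. (1). Lemma 4.5 deduces that every prefix follows the greedy curve. Section 4.2 then converts the curve into approximation ratios.

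Fix an optimal set $O_j$ for each $j\le n$. For $S\supseteq S^0$, write $r=|S\setminus S^0|$ and define the tests
$$h_{j,S}=\mathbf 1[R\text{ meets }O_j\text{ and misses }S],\qquad h_{0,S}=\min\{1,\eta c(R)/b\}\,\mathbf 1[R\text{ misses }S].$$

LEMMA 4.1. *With probability at least $1-\delta$, every phase that draws samples satisfies $\kappa\theta\le p_\kappa/16$ and, for all $S^0\subseteq S'\subseteq S$ and $0\le j\le n$,*
$$\hat\mu(h_{j,S})\ge\mathbb E[ah_{j,S}]-(r+1)\eta\theta,\tag{3}$$
$$\hat\mu(\mathbf 1[R\text{ meets }S\text{ and misses }S'])\le f(S)-f(S')+r\eta\theta.\tag{4}$$

PROOF. Condition on everything that precedes the sampling in a phase. For each $r$, there are at most $n^r$ sets $S$ and at most $(2n)^r$ pairs $(S',S)$. Eq. (4) is trivial for $r=0$. By Lemmas 3.1 and 3.2, the phase fails with probability at most
$$e^{-\ell}+\sum_{r\ge0}(n+1)n^re^{-(r+1)\ell}+\sum_{r\ge1}(2n)^re^{-r\ell}\le9ne^{-\ell}.$$
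There are at most $2n$ phases. □

We assume this event for the rest of the subsection.

LEMMA 4.2. *For every $S\supseteq S^0$ and every $j\ge1$,*
$$p_j-f(S)\le\big((1+\eta)j+\eta\kappa\big)\gamma(S)+3(r+1)\eta\theta.\tag{5}$$

PROOF. It suffices to treat $j\le n$. Since $1/\pi\le1+\min\{1/\eta,c(R)/b\}$,
$$1=a+\eta a/\pi\le(1+\eta)a+a\min\{1,\eta c(R)/b\}.$$
Multiplying by $h_{j,S}$ and using Eq. (3) gives
$$p_j-f(S)\le\mathbb E[h_{j,S}]\le(1+\eta)\hat\mu(h_{j,S})+\hat\mu(h_{0,S})+3(r+1)\eta\theta.$$
Summing scores over $O_j$ gives $\hat\mu(h_{j,S})\le j\gamma(S)$. Summing them over $V$ with coefficients $\eta d_v/b$ gives $\hat\mu(h_{0,S})\le\eta M\gamma(S)/b=\eta\kappa\gamma(S)$. □

Thus the bias caused by the roulette costs about as much as $\eta\kappa$ additional seeds in the comparison set.

LEMMA 4.3. *Suppose that greedy steps within one phase lead from $S'$ to $S$. Then*
$$f(S)-f(S')\ge\sum_{\text{these steps}}\gamma-2r\eta\theta.\tag{6}$$
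*If $\kappa<\kappa^*$, then also*
$$r\theta\le2\big(f(S)-f(S^0)\big).\tag{7}$$
*If $\kappa\ge2$, then every seed set $S$ held during the phase satisfies*
$$p_j\le(1+7\eta+j/\kappa)f(S)\quad\text{for all }j\ge1,\tag{8}$$
*and $\kappa\theta\le f(S)$ once the samples have been drawn.*

PROOF. The normalized scores of the chosen nodes sum to the left side of Eq. (4). Each is at least $\gamma-\eta\theta$, which proves Eq. (6). For Eq. (7), take $S'=S^0$ and use $\gamma\ge\theta$ and $\eta\le1/20$.

Now let $\kappa\ge2$. Let $\kappa'=\kappa/2$, $\theta'$ and $F$ be the scale, the threshold and the final value of $f$ in the preceding phase. That phase ended with $\gamma<\theta'$, so Eqs. (5) and (7) give
$$p_j\le(1+6\eta)F+(2j+4\eta\kappa')\theta'.$$
Taking $j=\kappa'$ and using $\kappa'\theta'\le p_{\kappa'}/16$ yields $p_{\kappa'}\le2F$. Hence $\kappa'\theta'\le F/8$. Substituting this back and using $F\le f(S)$ proves Eq. (8). Finally, $\kappa\theta\le p_\kappa/16\le p_{\kappa'}/8\le F$. □

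In the last phase $r\le\kappa^*$, so
$$r\theta\le f(S^0).\tag{9}$$
Consequently $(r+1)\theta\le3f(S)$ throughout the greedy steps of every phase with $\kappa\ge2$.

Define $\tilde\Psi$ as in Eq. (1), with $p_j/(1+10\eta)$ in place of $p_j$. By Eq. (8),
$$\tilde\Psi(f(S))\le f(S)/\kappa\qquad\text{throughout every phase with }\kappa\ge2.\tag{10}$$

LEMMA 4.4. *Before every greedy step, $\gamma(S)\ge\tilde\Psi(f(S))$.*

PROOF. Write $f=f(S)$ and $\gamma=\gamma(S)$. If $\kappa=1$, then $\gamma\ge\theta$, and Eqs. (5) and (7) give $p_j\le(1+6\eta)(f+j\gamma)$ for all $j$.

If $\kappa\ge2$ and $\gamma\ge f/\kappa$, use Eq. (10). In the remaining case, $\eta\kappa\gamma\le\eta f$ and $3(r+1)\eta\theta\le9\eta f$. Eq. (5) then gives $p_j\le(1+10\eta)(f+j\gamma)$ for all $j$. □

LEMMA 4.5 (FOLLOWING THE CURVE). *For every $k\le k_{upper}$, we have $f(\hat S^{(k)})\ge(1-\epsilon)g_k$.*

PROOF. Let $u_i=g_i/(1+10\eta)$ and $\Phi(x)=x+\tilde\Psi(x)$. Then $\Phi$ is nondecreasing and $u_{i+1}=\Phi(u_i)$.

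Put $F=f(\hat S^{(k)})$, and suppose that $t$ of the first $k$ insertions are greedy steps. For $0\le l<t$, let $x_l$ be the value of $f$ just before greedy step $l+1$. Set $x_t=F$.

Sum Eq. (6) over the phases, noting that sentinels never decrease $f$. By Eq. (7), the errors before the last phase total at most $4\eta F$. By Eq. (9), the last phase adds at most $2\eta F$. Lemma 4.4 therefore gives, for every $i<t$,
$$(1+6\eta)F\ge x_i+\sum_{l=i}^{t-1}\tilde\Psi(x_l).$$
Let $i\le t$ be the largest index with $x_i\ge u_i$. It exists because $u_0=0$. If $i=t$, then $F\ge u_t$. Otherwise $x_i+\tilde\Psi(x_i)\ge u_{i+1}$, and $\tilde\Psi(x_l)\ge\tilde\Psi(u_l)=u_{l+1}-u_l$ for $i<l<t$. In both cases, $u_t\le(1+6\eta)F$.

It remains to account for the sentinels. If insertion $k$ occurs in phase $\kappa$, then $k-t\le2\eta\kappa$, and $k>t$ implies $\kappa\ge2$. By monotonicity and Eq. (10),
$$u_k=\Phi^{k-t}(u_t)\le(1+6\eta)F+(k-t)\tilde\Psi(F)\le(1+8\eta)F.$$
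Hence $F\ge g_k/((1+8\eta)(1+10\eta))\ge(1-\epsilon)g_k$. □

### 4.2. Guarantees across the Spectrum

Let $\beta_k=g_k/p_k\le1$. Extend the greedy curve to a function $g(t)$ by linear interpolation, and let $g'$ be its right derivative. The function $g$ is concave and nondecreasing, and Eq. (1) gives
$$p_j\le g(t)+jg'(t)\qquad(t\ge0,\ j\ge1).\tag{11}$$
Using only $j=k$ in Eq. (1) gives the classical bound
$$\beta_k\ge1-(1-1/k)^k\ge1-\frac1e+\frac1{9k}.\tag{12}$$
The second inequality follows from $(1-1/k)^k\le e^{-1-1/(2k)}\le e^{-1}(1-\frac1{3k})$.

We first show that two budgets within a factor two of each other can both be hard only if they almost coincide.

LEMMA 4.6. *Let $k<k'\le2k$ and $y=1-k/k'$. Then $\max\{\beta_k,\beta_{k'}\}\ge1-1/e+y/60$. Consequently, for $\xi>0$, at most $138\xi L$ budgets $k\le L$ have $\beta_k<1-1/e+\xi$.*

PROOF. Write $p=p_k$ and $p'=p_{k'}$. By Eq. (11), the function $(p_j-g(t))e^{t/j}$ is nonincreasing. Taking $j=k$ shows that $g(t_0)\ge p/2$ at $t_0=k\ln2$. Taking $j=k'$ then gives
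$$g(t)\ge p'-(p'-p/2)e^{-(t-t_0)/k'}\qquad(t\ge t_0).$$

*Case $p'\le p(1+k'/k)/2$.* Take $t=k'$. Since $y\le1/2$, convexity gives $-\ln(1-y/2)\le2y\ln(4/3)$. Thus
$$1-\beta_{k'}\le\frac1e\cdot\frac{2^{-y}}{1-y/2}\le\frac1e\Big(\frac89\Big)^y\le\frac1e-\frac y{9e}.$$

*Case $p'>p(1+k'/k)/2$.* Take $t=k$ and put $z=1-\ln2$. Then $p'-p/2>p/(2(1-y))$, so
$$\beta_k\ge\frac12+\frac12\int_0^ze^{-v(1-y)}dv\ge\frac12+\frac12\int_0^ze^{-v}(1+vy)\,dv=1-\frac1e+\Big(\frac12-\frac{2-\ln2}e\Big)y.$$
The last coefficient exceeds $0.019>1/60$.

For the count, call $k$ *tight* if $\beta_k<1-1/e+\xi$. Two tight budgets in $(x/2,x]$ differ by less than $60\xi x$. If this interval contains a tight budget, Eq. (12) gives $1<9\xi x$. So it contains at most $69\xi x$ of them. Sum over $x=L,L/2,L/4,\dots$. □

For averages, define for real $x>0$
$$Q(x)=\inf_{t>0}\big(g(t)+xg'(t)\big),\qquad\Delta(x)=\ln\frac{Q(x)}{g(x)}.$$
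Concavity gives $g\le Q\le2g$, and Eq. (11) gives $\ln(1/\beta_k)\le\Delta(k)$. Both $Q$ and $g$ are nondecreasing, while $Q(x)/x$ and $g(x)/x$ are nonincreasing. Therefore
$$\ln(1/\beta_k)\le\Delta(x)+|\ln(k/x)|\qquad(x>0).\tag{13}$$

The next lemma reduces the average loss to a quantity that does not depend on the network. Its averaging step is in the spirit of the classical proofs of Carleman's inequality.

LEMMA 4.7. *Let $X$ be a bounded positive random variable with $\mathbb E|\ln X|<\infty$. Let $T=UX$, where $U$ is independent of $X$ and uniform on $(0,1)$. If a function $x(\cdot)$ is such that $x(T)$ has the same law as $X$, then*
$$\mathbb E\Delta(X)\le\mathbb E\big[T/x(T)\big].$$

PROOF. For $A,y>0$, we have $\ln A\le yA-1-\ln y$. Apply this with $A=1+xg'(t)/g(t)$ and $y=t/x$ to obtain
$$\ln Q(x)\le\Big(\ln g(t)+\frac{tg'(t)}{g(t)}\Big)+\frac tx-1-\ln\frac tx.$$
Substitute $t=T$ and $x=x(T)$, and take expectations.

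The expression in parentheses is the derivative of $t\ln g(t)$. This function tends to $0$ as $t\to0$, because $g$ is linear with positive slope on $[0,1]$. Given $X$, the variable $T$ is uniform on $(0,X)$, so the expression has conditional mean $\ln g(X)$. Finally, $\mathbb E\ln(T/x(T))=\mathbb E\ln U=-1$. □

LEMMA 4.8. *For every integer $L\ge1$, and with $H=\ln((k_{upper}+1)/k_{lower})$,*
$$\frac1L\sum_{k=1}^L\ln\frac1{\beta_k}\le0.4037+\frac{\ln(e\sqrt L)}L,\qquad \frac1H\sum_{k=k_{lower}}^{k_{upper}}\ln\Big(1+\frac1k\Big)\ln\frac1{\beta_k}\le\frac1e+\frac1H.$$

PROOF. The variable $T$ of Lemma 4.7 has density $\varphi(t)=\mathbb E[\mathbf 1(X>t)/X]$, and $\Pr[T\le t]=\Pr[X\le t]+t\varphi(t)$. In both cases we define $x(t)$ by $\Pr[X\le x(t)]=\Pr[T\le t]$.

*Uniform budgets.* Let $X$ be uniform on $(0,L]$. Then $\varphi(t)=\ln(L/t)/L$ and $x(t)=t(1+\ln(L/t))$. Substituting $t=Le^{-s}$ gives
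$$\mathbb E[T/x(T)]=1-\int_0^\infty\frac{e^{-s}}{1+s}\,ds<0.4037,$$
since the integral is the Euler–Gompertz constant $0.59634\ldots$. Apply Eq. (13) with $k=\lceil X\rceil$. The rounding term has mean $L^{-1}\ln(L!\,e^L/L^L)\le L^{-1}\ln(e\sqrt L)$.

*Log-uniform budgets.* Let $\ln X$ be uniform on $[\ln k_{lower},\ln(k_{upper}+1))$. Put $\bar t=\max\{t,k_{lower}\}$ and $z=Ht\varphi(t)$. Then $x(t)=\bar te^z$. Since $ze^{-z}\le1/e$,
$$\mathbb E[T/x(T)]=\frac1H\int_0^{k_{upper}+1}ze^{-z}\,\frac{dt}{\bar t}\le\frac{1+H}{eH}.$$
Apply Eq. (13) with $k=\lfloor X\rfloor$, which takes the value $k$ with probability $\ln(1+1/k)/H$. The rounding term has mean
$$\frac1{2H}\sum_k\ln^2\Big(1+\frac1k\Big)\le\frac1{2H}\sum_{k\ge1}\frac1{k(k+1)}=\frac1{2H}.$$
The claim follows because $1/e+1/2<1$. □

THEOREM 4.9 (APPROXIMATION GUARANTEE). *Let $\mathcal G$ be an IC or LT network, let $1\le k_{lower}\le k_{upper}\le n$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the nested sets returned by PRISM satisfy all of the following.*

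1. *For every $k\le k_{upper}$, $\ \rho_k\ge(1-\epsilon)\big(1-(1-1/k)^k\big)\ge1-1/e-\epsilon$.*
2. *For every $\xi\ge0$ and $L\le k_{upper}$, at most $138(\xi+\epsilon)L$ budgets $k\le L$ have $\rho_k<1-1/e+\xi$.*
3. *For every integer $1\le L\le k_{upper}$,*
$$\frac1L\sum_{k=1}^L\rho_k\ge0.667\,(1-\epsilon)\,(e\sqrt L)^{-1/L}.$$
4. *With $H=\ln((k_{upper}+1)/k_{lower})$,*
$$\frac1H\sum_{k=k_{lower}}^{k_{upper}}\ln\Big(1+\frac1k\Big)\rho_k\ge(1-\epsilon)\,e^{-1/e-1/H}.$$

PROOF. Lemma 4.5 gives $\rho_k\ge(1-\epsilon)\beta_k\ge\beta_k-\epsilon$ for all $k\le k_{upper}$. Part 1 follows from Eq. (12). Part 2 follows from Lemma 4.6 with $\xi+\epsilon$ in place of $\xi$. Parts 3 and 4 follow from Lemma 4.8, the inequality of arithmetic and geometric means, and $e^{-0.4037}>0.667$. □

For the budgets $1,\dots,1000$ used in the experiments of Nguyen et al. [2017], Part 3 guarantees a mean ratio above $0.664(1-\epsilon)$. Part 4 improves on Part 1 only for wide ranges.

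Lemmas 4.6–4.8 use only Eq. (1). They therefore also apply to exact greedy on any normalized monotone submodular function.

### 4.3. Complexity Analysis

LEMMA 4.10. *Sampling in phase $\kappa$ takes expected time $O\big(M\Lambda\eta^{-1}\log(2\min\{\kappa,1/\eta\})\big)$.*

PROOF. Condition on the sequence of complete hyperedges and their search orders. This fixes $N$, and it is independent of the sentinels and of the variables $U$. Consider one search $v_1,v_2,\dots$, and put $x_i=d_{v_1}+\dots+d_{v_i}$.

The nodes with $x_i\le b$ cost at most $\min\{c(R),b\}=bZ$ in total. If $x_i>b$, then $v_i$ is expanded only when $U\le\pi(x_i)$ and none of the $q=\lfloor\eta\kappa\rfloor$ sentinels lies in $\{v_1,\dots,v_i\}$. This has probability $\pi(x_i)(1-x_i/M)^q$, which is nonincreasing in $x_i$. The expected cost of these nodes is therefore at most
$$\int_0^M\pi(x)(1-x/M)^q\,dx\le b+b\ln\min\{\kappa,1/\eta\}+\frac{\eta M}{q+1}\le b\big(2+\ln\min\{\kappa,1/\eta\}\big).$$
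Such nodes exist only when $Z=1$. The constant overhead per search is $O(bZ)$, since $\kappa\le2n$ implies $bZ\ge1/2$.

Thus a search costs $O(bZ\log(2\min\{\kappa,1/\eta\}))$ in expectation. By Eq. (2), $b\sum_{s\le N}Z_s\le b(65\kappa\Lambda/\eta+1)=O(M\Lambda/\eta)$. □

THEOREM 4.11. *PRISM has expected running time*
$$O\Big(m+M\epsilon^{-2}\log\frac{2n}\delta\cdot\log(2k_{upper})\cdot\log\big(2\min\{k_{upper},1/\epsilon\}\big)\Big),$$
*where $M=m+n$ under IC and $M=n$ under LT.*

PROOF. Preprocessing takes time $O(m+n)$. It includes an array with $d_v$ copies of each $v$, from which sentinels are drawn in constant time.

For the greedy steps, keep the nodes in linked buckets indexed by $\lfloor\text{score}\rfloor$. Weights are at most $\ln2$, so $N+1$ buckets suffice. Scores only decrease within a phase. Each stored hyperedge is removed once, at constant cost per member. Hence the greedy steps of a phase take $O(n)$ time plus time proportional to its sampling time.

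There are $O(\log(2k_{upper}))$ phases, and Lemma 4.10 bounds each. □

## 5. OPTIMALITY UNDER THE IC MODEL

We use the version of Feige's theorem that controls all budgets at once.

THEOREM 5.1 ([Feige 1998; Feige et al. 2004]). *For all constants $c_0,\zeta'>0$, given a set system and an integer $u$, it is NP-hard to distinguish two cases. In the yes case, $u$ sets cover the universe. In the no case, for every $s\le c_0u$, any $s$ sets cover at most a fraction $1-(1-1/u)^s+\zeta'$ of it.*

Instances with bounded $u$ can be solved by enumeration. So, for any fixed $\zeta\in(0,1)$, we may take $c_0$ and $u$ large and assume that in the no case any $xu$ sets cover at most a fraction $1-e^{-x}+\zeta$, for every $x\ge0$. We may also assume that every element lies in some set, and that there are at least $u$ sets.

The next theorem excludes a ratio above $e^{-1/e}$ even at one budget of the algorithm's choice. It therefore excludes such a mean under every weighting of the range.

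THEOREM 5.2. *Fix $\epsilon>0$ and an integer $D\ge1$. Unless NP = RP, no randomized polynomial-time algorithm does the following with constant positive probability. Given an IC network and a range with $k_{upper}=Dk_{lower}$, it returns a budget $k$ in the range and $k$ seeds with influence at least $(e^{-1/e}+\epsilon)OPT^{(k)}$.*

PROOF. We may assume $e^{-1/e}+\epsilon\le1$. Put
$$\alpha=1-1/e,\quad x_0=\lceil2/\epsilon\rceil,\quad J=Dx_0,\quad\lambda_i=i^\alpha-(i-1)^\alpha\le1,$$
and fix $\zeta<\epsilon/(8J)$. Take a set system with $q$ sets and $n_0$ elements, and form $J$ disjoint copies of it.

In copy $i$, represent each set by one node and each element by $\lceil\lambda_i/\zeta\rceil q$ nodes. Each set node has edges of weight $1$ to all nodes of its elements. The budget range is $[x_0u,Ju]$.

Measure influence in units of $n_0q/\zeta$. The element nodes of copy $i$ then have total weight in $[\lambda_i,\lambda_i+\zeta]$, and all set nodes together weigh at most $J\zeta$. Write a budget as $k=xu$, where $x_0\le x\le J$.

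*Yes case.* Covering the first $\lfloor x\rfloor$ copies gives $OPT^{(k)}\ge\lfloor x\rfloor^\alpha\ge(1-1/x_0)x^\alpha$. A successful output therefore has influence at least $(e^{-1/e}+\epsilon/2)x^\alpha$.

*No case.* A seed on an element node can be moved to a set node without loss. If copy $i$ receives $y_iu$ seeds, the influence is at most
$$\sum_{i\le J}\lambda_i(1-e^{-y_i})+4J\zeta=\int_0^\infty\alpha s^{\alpha-1}(1-e^{-z(s)})\,ds+4J\zeta.$$
Here $z(s)=y_{\lceil s\rceil}$ for $s\le J$ and $z(s)=0$ otherwise, so $\int z\le x$.

Let $Y=ex$ and $\tau=\alpha Y^{\alpha-1}$. For each $s$, the expression $\alpha s^{\alpha-1}(1-e^{-z})-\tau z$ is maximized over $z\ge0$ at $z^*(s)=(1-\alpha)(\ln(Y/s))_+$. Since $\int z^*=(1-\alpha)Y=x$, the integral above is at most its value at $z^*$, namely
$$\int_0^Y(\alpha s^{\alpha-1}-\tau)\,ds=(1-\alpha)Y^\alpha=e^{-1/e}x^\alpha.$$
So every set of $k$ seeds has influence below $(e^{-1/e}+\epsilon/2)x^\alpha$.

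Influence in this network can be computed exactly by graph search. The algorithm would thus distinguish the two cases with one-sided error. □

Every budget distribution has all but an arbitrarily small part of its mass in a range of bounded ratio, and the networks above define coverage functions. Together with Lemma 4.8, Theorem 5.2 therefore identifies $e^{-1/e}$ as the constant sought by Rubinstein and Zhao [2022], for polynomial-time algorithms and assuming NP ≠ RP.

THEOREM 5.3. *Fix $0<\xi\le1/2$. Unless NP = RP, no randomized polynomial-time algorithm, given an IC network and $L$, ensures with constant positive probability that fewer than $\xi L$ budgets $k\le L$ have $\rho_k<1-1/e+\xi$.*

PROOF. Use the same construction with $J=1$, $\zeta<\xi/16$ and $L=u$. More than $\xi L$ budgets have $x=k/u\in[1-\xi,1]$. At these budgets, $OPT^{(k)}\ge x$ in the yes case.

The function $(1-e^{-x})/x=\int_0^1e^{-xv}dv$ has slope at least $-1/2$. So in the no case, any $k$ seeds have influence at most
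$$1-e^{-x}+4\zeta\le(1-1/e+\xi/2)x+4\zeta<(1-1/e+\xi)x.$$
One successful budget in this interval distinguishes the cases. □

## 6. CONCLUSION

The factor $1-1/e$ is the worst case for one budget, but a network cannot force it across a wide spectrum. Under IC and LT, one ordering computed in near-linear expected time keeps the factor $1-1/e-\epsilon$ everywhere. Over wide ranges, its logarithmic mean ratio approaches at least $(1-\epsilon)e^{-1/e}$.

We have proved that this constant is optimal only under IC, and we do not claim that the uniform-mean constant $0.667$ is optimal. Determining that constant and evaluating PRISM experimentally are left for future work.
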